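# MINIMAX RATES OF REGULARIZATION METHODS FOR DECONVOLUTION WITH SIGNAL-DEPENDENT GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of density deconvolution rests on the independence of signal and error, but in many measurements the error variance depends on the quantity being measured. We determine the minimax mean integrated square error for estimating a compactly supported density of $Z$ from $n$ observations of $Z+\sigma(Z)\varepsilon$, where $\varepsilon$ is Gaussian. The result covers smooth variance functions with nonvanishing derivative, and U-shaped ones whose minimum may be arbitrarily flat. The rate is given by a single formula involving only the distribution function of $|(\sigma^2)'|$. For Sobolev smoothness $s$ it equals $(\log n)^{-2s}$ in the monotone case, $(\log n)^{-4s(k-1)/(3k-4)}$ at a minimum of order $k$, and $(\log n)^{-4s/3}$ if the minimum is attained on an interval. General spectral regularization methods, including Landweber iteration and $\nu$-methods, attain these rates.

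**AMS subject classifications.** 62G07, 62C20, 65J20, 35R30

**Key words.** Errors in variables, quasi-deconvolution, minimax convergence rates, iterative regularization methods, conditional stability, heat polynomials

## 1. Introduction.

We study the estimation of the density $f$ of a real random variable $Z$ from independent copies $X_1,\dots,X_n$ of

$$X=Z+\sigma(Z)\,\varepsilon. \tag{1.1}$$

Here $\varepsilon$ is standard normal and independent of $Z$, the variance function $v=\sigma^2$ is known, and $Z$ takes values in a compact interval $J$. The density of $X$ is $Kf$ for an integral operator $K$, which is a convolution only if $\sigma$ is constant. Accuracy is measured by the mean integrated square error (MISE).

Bissantz, Hohage, Munk & Ruymgaart [3] call such problems *quasi-deconvolution*. Their motivating example, from the photometry of star clusters, is (1.1) with monotone $\sigma$. They show that these data fit into their theory of regularization methods which need no spectral decomposition of $K$. For dependent errors, however, their discussion of rates is confined to smooth perturbations of finitely smoothing convolutions, and this excludes (1.1). What is missing is the relation between the smoothness of $f$ and the size of $Kf$.

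This relation is understood when a classical transform applies. For constant $\sigma$ and smoothness $s$, the squared error on the real line is of order $(\log n)^{-s}$ (Carroll & Hall [6], Fan [10]). Compact support improves this to $(\log\log n/\log n)^{2s}$; see Meister [11] and, for Wasserstein loss, Wu & Yang [19]. The Mellin transform handles multiplicative errors (Belomestny & Goldenshluger [1]). It also handles linear $v$, for which Belomestny & Panov [2] prove a logarithmic pointwise upper bound. Other work on heteroscedastic errors uses additional information, namely the error law of each observation (Delaigle & Meister [8]) or replicated measurements (Staudenmayer, Ruppert & Buonaccorsi [15]).

For general $\sigma$ the literature concerns uniqueness; see Bruni & Koch [4] and, for a closely related integral equation, Christensen, Fischer & Hallmann [7]. Nguyen & Nguyen [12] recently disproved a claim of [4] by constructing a smooth $\sigma$ on a compact interval for which (1.1) is not identifiable. Some restriction on the shape of $\sigma$ is therefore needed. We know of no minimax rate for (1.1) outside the cases accessible by a transform.

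In this paper we find the rate for monotone and U-shaped variance functions. With $|\cdot|$ denoting Lebesgue measure, put

$$R(p):=\big|\{z\in J:|v'(z)|\le p\}\big|,\qquad \kappa(\Omega):=\sup_{p\ge1/\Omega}\frac{R(p)}{p},\qquad L(\Omega):=\Omega\sqrt{\kappa(\Omega)}. \tag{1.2}$$

We show that recovering $f$ up to frequency $\Omega$ amplifies the noise by a factor whose logarithm has exact order $L(\Omega)$. The minimax MISE is then of order $\Omega_n^{-2s}$, where $L(\Omega_n)=\log n$. This yields an infinite family of exponents which do not occur for constant $\sigma$. It also shows that a flatter minimum of $\sigma$ makes estimation harder by a power of $\log n$, although a completely flat $\sigma$ costs only a power of $\log\log n$.

For the upper bound we invert $K$ by integrating over a hyperbola in the complex frequency plane, chosen according to the slope of $v$. This recovers $f$ up to a Volterra operator whose kernel is known from first passage problems (Buonocore, Nobile & Ricciardi [5], Durbin [9]). The truncated hyperbolas fill a region with an explicit positive harmonic function, and the maximum principle in that region produces (1.2). The lower bound uses the familiar device of matching moments (cf. [19]). The new point is that near a flat minimum only a few moments must be matched exactly, since all others can be corrected at exponentially small cost.

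The paper is organized as follows. In §2 we describe the assumptions and the estimators. The main results are stated in §3 and evaluated for particular variance functions in §4. The proofs are in §5.

## 2. Framework.

We write $\|\cdot\|$ for $L^2$-norms and $\varphi_t$ for the density of $N(0,t)$. Positive constants $c,C$ may change from line to line and never depend on $n$, $\Omega$ or $f$. The symbol $\asymp$ denotes two-sided bounds with such constants.

**2.1. The operator.** The operator in (1.1) is

$$(Kf)(x)=\int_J\varphi_{v(z)}(x-z)f(z)\,dz,\qquad x\in\mathbb R .$$

Carlson's inequality $\|g\|_{L^1}^2\le2\pi\|g\|\,\|xg\|$ and the bound $\|xKf\|\le C\|f\|$ give

$$\|Kf\|_{L^1}^2\le C\|Kf\|\,\|f\|. \tag{2.1}$$

**2.2. The variance function.** The following is assumed throughout.

**Assumption 1.** *The function $v\in C^\infty(J)$ is positive, and $J_0:=\{z\in J:v'(z)=0\}$ satisfies one of the following conditions.*

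- *(a) $J_0$ is empty.*
- *(b) $J_0$ is a single point, at which $v''>0$.*
- *(c) $J_0$ is a point or an interval in the interior of $J$, $v''=0$ on $J_0$, and $v$ is convex in a neighborhood of $J_0$.*

By (1.2), $\kappa$ is nondecreasing, $c\le\kappa(\Omega)\le|J|\Omega$ for $\Omega\ge1$, and $\kappa(\lambda\Omega)\le\lambda\kappa(\Omega)$ for $\lambda\ge1$. Hence $L$ is continuous and strictly increasing, and

$$c\Omega\le L(\Omega)\le C\Omega^{3/2},\qquad \lambda L(\Omega)\le L(\lambda\Omega)\le\lambda^{3/2}L(\Omega),\qquad \Omega,\lambda\ge1. \tag{2.2}$$

For large $n$ we define $\Omega_n$ by $L(\Omega_n)=\log n$.

**2.3. Smoothness classes.** For $s\ge1$ let $H^s_J$ be the space of real functions in $H^s(\mathbb R)$ supported in $J$. Let $\mathcal F_{s,M}$ be the set of probability densities in $H^s_J$ with $\|f\|_{H^s}\le M$.

**2.4. Regularized estimators.** We regard $K$ as an operator from $H^s_J$ to $L^2(\mathbb R)$ and write $K^*$ for its adjoint. Define $k_x\in H^s_J$ by $\langle k_x,f\rangle_{H^s}=(Kf)(x)$. Then $\sup_x\|k_x\|_{H^s}<\infty$ and $\mathbf E\,k_X=K^*Kf$. Following [3], we consider

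$$\hat f_\alpha=\Phi_\alpha(K^*K)\,\frac1n\sum_{j=1}^nk_{X_j}. \tag{2.3}$$

The filter functions are assumed to satisfy, on the spectrum of $K^*K$ and for some $\nu\in(0,1/2]$,

$$|\alpha\Phi_\alpha(t)|\le C,\qquad|1-t\Phi_\alpha(t)|\le C,\qquad t^\nu|1-t\Phi_\alpha(t)|\le C\alpha^\nu. \tag{2.4}$$

These conditions follow from [3, (2.9)]. They hold for spectral cut-off, Tikhonov regularization, Landweber iteration and $\nu$-methods.

## 3. MISE estimates.

**3.1. The degree of ill-posedness.** The first result concerns only the operator.

**Theorem 1.** *Let Assumption 1 hold.*

1. *There is a constant $C_1$ such that for all sufficiently large $\Omega$ and all $f\in H^1_J$,*
$$\|f\|\le e^{C_1L(\Omega)}\|Kf\|+\Omega^{-1}\|f'\|. \tag{3.1}$$
2. *There is a compact interval $I$ in the interior of $J$ with the following property. For each $s\ge1$ and all sufficiently large $\Omega$, some $h\in H^s_I$ satisfies*
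$$\|h\|=1,\qquad\int h=0,\qquad\|h\|_{H^s}\le C\Omega^s,\qquad\|Kh\|\le e^{-L(\Omega)}. \tag{3.2}$$

**3.2. The minimax rate.** Theorem 1 has the following statistical consequence.

**Theorem 2.** *Let Assumption 1 hold, let $s\ge1$, and let $M$ be sufficiently large. Then*

$$\inf_{\hat f}\sup_{f\in\mathcal F_{s,M}}\mathbf E\|\hat f-f\|^2\asymp\Omega_n^{-2s},\qquad n\to\infty, \tag{3.3}$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$. Every estimator (2.3) satisfying (2.4) attains this rate if $\alpha\asymp n^{-\gamma}$ for some $\gamma\in(0,1/2)$.*

The choice of $\alpha$ thus requires no knowledge of the function $L$.

**Remark 3.** One estimator attains (3.3) for all $s\ge1$ simultaneously. Define $\Omega$ by $C_1L(2\Omega)=\frac18\log n$, and let $\Pi$ be the projection onto frequencies $|\omega|>\Omega$. Use Tikhonov regularization with $\alpha=n^{-1/4}$ in $H^1_J$, equipped with the norm

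$$|f|_n^2=n^{-1/8}\|f\|^2+\Omega^{-2}\|\Pi f'\|^2.$$

The bias $b$ satisfies $|b|_n\le|f|_n$ and $\|Kb\|\le\sqrt\alpha\,|f|_n$. By (3.1) at $2\Omega$, we get $\|b\|\le3|f|_n\le CM(n^{-1/16}+\Omega^{-s})$. Since $|k_x|_n^2\le Cn^{1/8}$, the integrated variance is at most $Cn^{1/4}/(n\alpha^2)=Cn^{-1/4}$.

## 4. Applications.

**4.1. Monotone variance functions and nondegenerate minima.** In cases (a) and (b) we have $R(p)\le Cp$. The minimax MISE is therefore of order $(\log n)^{-2s}$. This covers the photometric model of [3, §4.2] on a compact range where $\sigma'\ne0$. It also covers the two-component variance function $v(z)=a+bz^2$, $a,b>0$, used in analytical chemistry [14].

**4.2. Flat minima.** In case (c), inserting the behavior of $R$ at zero into (1.2) gives the following.

**Corollary 4.** *Under the assumptions of Theorem 2, the minimax MISE has these orders.*

| Minimum of $v$ | $R(p)$, $p\to0$ | $L(\Omega)$ | Minimax MISE |
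|---|---|---|---|
| of order $k=2,4,6,\dots$ | $p^{1/(k-1)}$ | $\Omega^{(3k-4)/(2k-2)}$ | $(\log n)^{-4s(k-1)/(3k-4)}$ |
| $v=1+e^{-1/\lvert z\rvert}$ | $1/\log(1/p)$ | $\Omega^{3/2}(\log\Omega)^{-1/2}$ | $(\log n)^{-4s/3}(\log\log n)^{-2s/3}$ |
| attained on an interval | $1$ | $\Omega^{3/2}$ | $(\log n)^{-4s/3}$ |

For instance, on $J=[-1,1]$ the variance functions $1+z^2$, $1+z^4$ and $1+z^6$ lead to $(\log n)^{-2s}$, $(\log n)^{-3s/2}$ and $(\log n)^{-10s/7}$.

**4.3. Cases not covered.** We do not treat unbounded support, horizontal inflection points, interior maxima, or degenerate minima at an endpoint of $J$. In particular, constant $\sigma$ is excluded. The lower bound in case (c) uses that $v$ rises on both sides of $J_0$.

## 5. Appendix: Proofs and auxiliary results.

After a translation, $0$ is a minimizer of $v$. Put $u:=v-v(0)$, and for $f\in L^2(J)$ define the entire function

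$$F(\xi):=\int_Jf(y)\,e^{i\xi y-\xi^2u(y)/2}\,dy .$$

It satisfies

$$|F(\xi)|\le C\|f\|e^{C|\xi|^2},\qquad\int e^{i\xi x}(Kf)(x)\,dx=e^{-v(0)\xi^2/2}F(\xi). \tag{5.1}$$

**5.1. An inversion formula.** For real $\omega$ and $p$ let

$$\xi(\omega,p):=\frac{2\omega}{1+\sqrt{1+2i\omega p}},\qquad\text{so that}\qquad\xi+\frac{ip}2\xi^2=\omega, \tag{5.2}$$

with the principal square root. As $\omega$ runs through $\mathbb R$, this describes a curve $\Gamma_p$. It is the real axis if $p=0$ and a branch of a hyperbola otherwise. We have $\xi(-\omega,p)=-\overline{\xi(\omega,p)}$, and $|\arg\xi|<\pi/4$ for $\omega>0$.

Take imaginary parts in the quadratic equation in (5.2), and real parts after dividing it by $\xi^2$. This gives

$$\operatorname{Im}\xi=-\tfrac p2\operatorname{Re}\xi^2,\qquad\omega\operatorname{Re}\xi^{-2}=\operatorname{Re}\xi^{-1}. \tag{5.3}$$

It follows that, uniformly in $\omega\neq0$ and $p$,

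$$|\xi|^2\asymp\frac{\omega^2}{1+|\omega p|},\qquad\operatorname{Re}\xi^2\asymp\frac{|\xi|^3}{|\omega|}. \tag{5.4}$$

For $y,z\in J$ we abbreviate

$$p=v'(z),\quad\delta=y-z,\quad\Delta=v(y)-v(z),\quad\bar p=\Delta/\delta,\quad\beta=\Delta-p\delta .$$

Thus $\bar p$ is the secant slope, a smooth function of $(y,z)$, and $\beta$ is the height of the graph above its tangent at $z$. Let $E:=i\xi\delta-\xi^2\Delta/2$. On $\Gamma_p$ we have

$$E=i\omega\delta-\xi^2\beta/2. \tag{5.5}$$

Let $V$ be the integral operator on $J$ with kernel

$$V(z,y):=\frac\beta\Delta\,\varphi_\Delta(\delta)\ \text{ if }\Delta>0,\qquad V(z,y):=0\ \text{ otherwise}.$$

**Lemma 5.** *If $\beta>0$, then $\frac1{2\pi}\int_{\mathbb R}e^E\,d\omega=V(z,y)$, where $\xi=\xi(\omega,p)$.*

*Proof.* By reflection we may assume $p\ge0$. The integral converges absolutely by (5.4) and (5.5), and equals $\frac1{2\pi}\int_{\Gamma_p}e^E(1+ip\xi)\,d\xi$.

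Let $\Delta>0$. Between $\Gamma_p$ and $\mathbb R$ we have $\operatorname{Im}\xi=-\frac{p'}2\operatorname{Re}\xi^2$ with $p'\in[0,p]$. Hence $\operatorname{Re}E\le-\frac12\min(\Delta,\beta)\operatorname{Re}\xi^2$ there, and $\operatorname{Re}\xi^2\ge c|\xi|$ for large $|\xi|$. We can therefore move the contour to $\mathbb R$, which gives $\varphi_\Delta(\delta)+p\varphi_\Delta'(\delta)=V(z,y)$.

Let $\Delta\le0$, so that $p>0$. Below $\Gamma_p$ we have $\operatorname{Re}E\le-(\beta/p)|\operatorname{Im}\xi|$, and $|\operatorname{Im}\xi|\ge|\xi|/2$ for large $|\xi|$. Closing the contour downwards gives zero. ∎

**Lemma 6.** *The operator $\mathrm{Id}+V$ is bounded and boundedly invertible on $L^2(J)$.*

*Proof.* Let $m$ be the maximum of $|v''|$ between $y$ and $z$. Since $|\beta|\le m\delta^2/2$,

$$|V(z,y)|\le\frac{Cm}{|\delta|}\Big|\frac\delta{\bar p}\Big|^{3/2}e^{-|\delta/\bar p|/2}\le\frac{Cm}{|\delta|}\min\Big(1,\Big|\frac\delta{\bar p}\Big|^{1/2}\Big).$$

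Consequently

$$|V(z,y)|\le C|\delta|^{-1/2}\qquad\text{wherever}\quad m\le C(|\bar p|^{1/2}+|\delta|). \tag{5.6}$$

*Cases (a) and (c).* Here $(v'')^2\le C|v'|$ on $J$. In case (c) this follows by integrating $v''$, which near $J_0$ is nonnegative, Lipschitz and zero on $J_0$. By the mean value theorem, the bound (5.6) holds everywhere.

Partition $J$ into $\{u=0\}$ and finitely many layers $\{t_j<u\le t_{j+1}\}$ of small measure. As $V(z,y)=0$ unless $u(y)>u(z)$, the operator is block triangular. Its diagonal block on $\{u=0\}$ vanishes. By Schur's test, the diagonal block on a layer $S$ has norm at most $C|S|^{1/2}<1$. This proves the claim.

*Case (b).* For any fixed $t_0>0$, the bound (5.6) holds when $u(y)>t_0$, since then $|\bar p|+|\delta|\ge c$. It thus suffices to show that the diagonal block on $\{u\le t_0\}$ has norm less than one for small $t_0$.

Put $a=v''(0)/2$, and use the coordinates $x=\operatorname{sgn}(z)\sqrt{u(z)}$ and $x'=\operatorname{sgn}(y)\sqrt{u(y)}$. Then $\Delta=x'^2-x^2$, while $\beta$ and $a\delta^2$ both equal $(1+o(1))(x'-x)^2$, uniformly as $t_0\to0$. The transformed kernel is therefore at most $1+o(1)$ times

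$$\frac{w\,e^{-w/(2a')}}{\sqrt{2\pi a'(x'^2-x^2)}}\,1_{\{|x|<|x'|\}},\qquad w=\frac{x'-x}{x'+x},$$

for a constant $a'=a+o(1)$. This kernel is homogeneous of degree $-1$. Schur's test with the weight $|x|^{-1/2}$ bounds its norm by

$$\int_0^\infty\frac{w}{\sqrt{|1-w^2|}}\,\frac{e^{-w/(2a')}}{\sqrt{2\pi a'w}}\,dw=1+\frac1{\sqrt{2\pi a'}}\int_0^\infty g(w)e^{-w/(2a')}\,dw, \tag{5.7}$$

where $g(w)=w^{-1/2}\big(w|1-w^2|^{-1/2}-1\big)$. Substituting $1/w$ for $w$ on $(1,\infty)$, we find

$$\int_0^\infty g=-2+\int_0^1\Big(\frac{w^{1/2}+w^{-3/2}}{\sqrt{1-w^2}}-w^{-3/2}\Big)dw=-2+\Big[\frac{2(1-\sqrt{1-w^2})}{\sqrt w}\Big]_0^1=0 .$$

The function $g$ changes sign once, from negative to positive, and $e^{-w/(2a')}$ is strictly decreasing. So (5.7) is less than one. It is continuous in $a'$, and the claim follows. ∎

We next truncate the frequency integral. In cases (b) and (c), choose a closed interval $J_1$, a neighborhood of $J_0$ in $J$, such that $\beta\ge0$ for all $z\in J_1$ and $y\in J$. This is possible because $v$ is convex near $J_0$ and $u$ is bounded away from zero elsewhere. In case (a) let $J_1=\emptyset$. On $J_2:=J\setminus J_1$ we have $|v'|\ge c_1$ for some $c_1>0$.

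Fix an even $\vartheta\in C_c^\infty(-2,2)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1,1]$. The function $\vartheta_\Omega:=\vartheta(\cdot/\Omega)*\varphi_\Omega$ is entire. For large $\Omega$ and $(\operatorname{Im}\zeta)^2\le C(1+|\operatorname{Re}\zeta|)$, it satisfies

$$|(1-\vartheta_\Omega)^{(j)}(\zeta)|\le C_j\Omega^{-1}(1+|\zeta|)^{1-j},\qquad j\ge0, \tag{5.8a}$$

$$|\vartheta_\Omega^{(j)}(\zeta)|\le C_je^{-|\operatorname{Re}\zeta|/4},\qquad|\operatorname{Re}\zeta|\ge4\Omega. \tag{5.8b}$$

To see this, put the derivatives on $\vartheta$ and use

$$|\varphi_\Omega(\zeta-t)|=\varphi_\Omega(\operatorname{Re}\zeta-t)\,e^{(\operatorname{Im}\zeta)^2/(2\Omega)}.$$

Gaussian tail bounds give (5.8b), which implies (5.8a) in its range. The left side of (5.8a) is $O(e^{-\Omega/8})$ for $|\operatorname{Re}\zeta|\le\Omega/2$, and $O(\Omega^{-j})$ in the remaining range.

Let $m_\Omega(z,\omega)$ equal $\vartheta(\omega/\Omega)$ for $z\in J_1$ and $\vartheta_\Omega(\omega)$ for $z\in J_2$. Define

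$$(T_\Omega f)(z):=\frac1{2\pi}\int_{\mathbb R}m_\Omega(z,\omega)\,F(\xi)\,e^{-i\xi z+\xi^2u(z)/2}\,d\omega,\qquad\xi=\xi(\omega,v'(z)). \tag{5.9}$$

The kernel of $T_\Omega$ is $\frac1{2\pi}\int m_\Omega e^E\,d\omega$. For $z\in J_2$, (5.4) and (5.5) give

$$|e^E|\le e^{C\sqrt{|\omega|}}, \tag{5.10}$$

so the integral converges.

**Lemma 7.** *For large $\Omega$ and $f\in H^1_J$,*

$$\|(\mathrm{Id}+V-T_\Omega)f\|_{L^2(J)}\le C\big(\Omega^{-1}\|f\|_{H^1}+\Omega^{-1/2}\|f\|_\infty\big).$$

*Proof. The estimate on $J_1$.* Let $S_\Omega$ be the Fourier multiplier $\vartheta(\omega/\Omega)$, so that $\|f-S_\Omega f\|\le\Omega^{-1}\|f'\|$. The kernel of $T_\Omega-S_\Omega$ is

$$D_\Omega(z,y)=\frac1{2\pi}\int\vartheta(\omega/\Omega)(e^E-e^{i\omega\delta})\,d\omega .$$

For $y\ne z$ it tends to $V(z,y)$ as $\Omega\to\infty$. This follows from Lemma 5 if $\beta>0$, and both kernels vanish if $\beta=0$.

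The difference $D_{2\Omega}-D_\Omega$ involves only $\Omega\le|\omega|\le4\Omega$. With $P:=|p|+1/\Omega$, (5.2) and (5.4) give in this range

$$|\partial_\omega^j\xi^2|\le C_j\Omega^{1-j}/P,\qquad\operatorname{Re}\xi^2\ge c\,\Omega^{1/2}P^{-3/2}.$$

We claim that for every $l$,

$$|D_{2\Omega}-D_\Omega|\le C_l\,\Omega(1+\Omega|\delta|)^{-l}. \tag{5.11}$$

Only the term containing $e^E$ needs an argument. Fix a small $c_0>0$.

- If $\beta\le c_0P|\delta|$, then $|\partial_\omega E|\ge|\delta|/2$, $|\partial_\omega^jE|\le C_j|\delta|\Omega^{1-j}$ and $\operatorname{Re}E\le0$. Repeated integration by parts gives (5.11).
- If $\beta>c_0P|\delta|$, then $\beta\le C\delta^2$ implies $|\delta|\ge cP$. Hence $\operatorname{Re}E\le-c(\Omega/P)^{1/2}|\delta|\le-c(\Omega|\delta|)^{1/2}$, which again gives (5.11).

On the other hand, $|e^E-e^{i\omega\delta}|\le|\xi|^2\beta/2$ and $\beta\le\delta^2(v''(z)+C|\delta|)$. Therefore

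$$|D_{2\Omega}-D_\Omega|\le C\Omega(1+\Omega|\delta|)^3e_\Omega(z),\qquad e_\Omega:=\frac{v''}{1+\Omega|v'|}+\frac1\Omega .$$

The geometric mean of this bound and (5.11), with weights $3/4$ and $1/4$, yields $\int_J|D_{2\Omega}-D_\Omega|\,dy\le Ce_\Omega(z)^{3/4}$. Since $0\le v''\le C$ on $J_1$,

$$\int_{J_1}e_\Omega^{3/2}\,dz\le C\int_{J_1}\frac{v''\,dz}{(1+\Omega|v'|)^{3/2}}+C\Omega^{-3/2}\le\frac C\Omega .$$

Summing over the scales $2^j\Omega$, $j\ge0$, gives $\|(V-D_\Omega)f\|_{L^2(J_1)}\le C\Omega^{-1/2}\|f\|_\infty$.

*The estimate on $J_2$.* By reflection it suffices to treat the component where $p\ge c_1$. Using a smooth function of $\bar p$, split the kernels into parts supported in $\{\bar p\le c_1/2\}$ and in $\{\bar p\ge c_1/4\}$.

On the first set we have $y<z$ and $|\delta|\ge c$. Thus $\beta=|\delta|(p-\bar p)\ge c$ and $|e^E|\le Ce^{-c\sqrt{|\omega|}}$. By Lemma 5 and (5.8a), the kernel of $T_\Omega$ equals $V(z,y)+O(1/\Omega)$ there.

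On the second set, write the kernel as

$$\frac1{2\pi}\int_{\Gamma_p}\vartheta_\Omega(\zeta)\,e^E(1+ip\xi)\,d\xi,\qquad\zeta:=\xi+\frac{ip}2\xi^2 .$$

At $\xi=\xi(\omega,p')$, with $p'$ between $p$ and $\bar p$, we have

$$\zeta=\frac p{p'}\,\omega+\Big(1-\frac p{p'}\Big)\xi=\frac p{p'}\,\omega+O(\sqrt{|\omega|}),\qquad\operatorname{Re}E=O(\sqrt{|\omega|}).$$

By (5.8b) we may move the contour to $\Gamma_{\bar p}$, where $E=i\omega\delta$. The kernel becomes

$$\frac1{2\pi}\int e^{i\omega\delta}\vartheta_\Omega(\zeta)\,\partial_\omega\zeta\,d\omega,\qquad\partial_\omega\zeta=\frac p{\bar p}+\Big(1-\frac p{\bar p}\Big)(1+2i\omega\bar p)^{-1/2}.$$

With $\vartheta_\Omega$ replaced by $1$, this is the distribution kernel of $\mathrm{Id}+V$. Indeed $p/\bar p=1$ on the diagonal, $1-p/\bar p=\beta/\Delta$, and Fourier inversion for a Gamma density gives

$$\frac1{2\pi}\int e^{i\omega\delta}(1+2i\omega\bar p)^{-1/2}\,d\omega=\varphi_{\bar p\delta}(\delta)\,1_{\{\delta>0\}}.$$

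Extend $v$ smoothly and cut off in $(z,y)$ slightly outside the sets under consideration. The error is then a pseudodifferential operator whose amplitude is a cutoff times $(1-\vartheta_\Omega(\zeta))\partial_\omega\zeta$. We have $\zeta\in S^1_{1,0}$ and $1+|\zeta|\asymp1+|\omega|$. By (5.8a) and the chain rule, all $S^1_{1,0}$ seminorms of the amplitude are $O(1/\Omega)$. An operator with such an amplitude, compactly supported in $(z,y)$, maps $H^1$ to $L^2$ with norm controlled by finitely many seminorms [16, Ch. 7]. This completes the proof. ∎

**5.2. Propagation of smallness.** The function $L$ enters through the next lemma.

**Lemma 8.** *For every $\eta>0$ there is an $A>0$ such that, for all large $\Omega$, the conditions $\|f\|=1$ and $\|Kf\|\le e^{-AL(\Omega)}$ imply $\|T_\Omega f\|_{L^2(J)}\le\eta$.*

*Proof.* Write $L=L(\Omega)$ and $\kappa=\kappa(\Omega)$. Let $B$ be a large number. The constants $c,C$ below do not depend on it.

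*Step 1: a disc.* By (5.1), $\log|F|\le CBL$ on the disc $|\xi|^2\le4BL$. By (5.1) and (2.1), $\log|F|\le CBL-AL/2$ on its real diameter. In each half-disc, the harmonic measure of the diameter is bounded below at points with $|\xi|^2\le BL$. For $A=A(B)$ large, the two-constants theorem [13] gives

$$|F(\xi)|\le e^{-BL},\qquad|\xi|^2\le BL. \tag{5.12}$$

If $z\in J_2$ and $|\omega|\le4\Omega$, then $|\xi|^2\le C\Omega\le CL$. So the integrand in (5.9) is at most $e^{(C-B)L}$. For $|\omega|>4\Omega$ we use (5.8b) and (5.10). Thus, if $B$ is large, $T_\Omega f\to0$ uniformly on $J_2$ as $\Omega\to\infty$.

*Step 2: a larger region.* Consider

$$H(\xi):=\operatorname{Re}\big(4\Omega\xi^{-2}-\xi^{-1}\big),\qquad G:=\{\xi:\operatorname{Re}\xi>0,\ H(\xi)>0\}.$$

In polar coordinates $G$ is given by $|\theta|<\pi/4$ and $|\xi|\cos\theta<4\Omega\cos2\theta$. In particular $|\xi|\le4\Omega$ on $G$.

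Let $\xi\in\partial G\setminus\{0\}$, and put $x=\operatorname{Re}\xi$ and $q=16\Omega/|\xi|^2$. Then $q\ge1/\Omega$, $|\operatorname{Im}\xi|\le x$ and $\operatorname{Re}\xi^2=4x/q$. Since $v$ is monotone on each side of $0$, we have $u(y)\ge q(|y|-R(q))$. Using $R(q)\le\kappa q$, we obtain

$$\operatorname{Re}\big(i\xi y-\xi^2u(y)/2\big)\le x\big(2R(q)-|y|\big)\le32\,\Omega\kappa\operatorname{Re}\xi^{-1}-x|y| .$$

By the Cauchy–Schwarz inequality, the function

$$\Psi(\xi):=\xi^{1/2}F(\xi)\,e^{-32\Omega\kappa/\xi}$$

is bounded by $C$ on $\partial G\setminus\{0\}$. On the arc $G\cap\{|\xi|^2=L\}$ we have $H\le4\Omega/L$, and $|\Psi|\le e^{-(B-1)L}$ by (5.12). Now $L^2=\Omega^2\kappa$, so the maximum principle gives

$$\log|\Psi|+\tfrac14(B-1)\Omega\kappa H\le C\qquad\text{on }G\cap\{|\xi|^2>L\}.$$

If $\xi=\xi(\omega,p)$ with $0<\omega\le2\Omega$, then (5.3) shows that $H(\xi)\ge\operatorname{Re}\xi^{-1}\ge1/(\sqrt2|\xi|)$. For large $B$ we conclude that

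$$|F(\xi)|\le e^{-BL}+C|\xi|^{-1/2}\exp\big(-cB\kappa\,\Omega/|\xi|\big). \tag{5.13}$$

As $f$ is real, the same holds for $-2\Omega\le\omega<0$.

*Step 3: the estimate on $J_1$.* For $z\in J_1$, the inequality $\beta\ge0$ at $y=0$ gives $|e^{-i\xi z+\xi^2u(z)/2}|\le1$. By (5.4), $\Omega/|\xi|\ge c\sqrt{1+\Omega|p|}$ for $|\omega|\le2\Omega$. Hence (5.9) and (5.13) yield

$$|T_\Omega f(z)|\le C\Omega e^{-BL}+C\Omega^{1/2}\exp\Big(-cB\kappa\sqrt{1+\Omega|v'(z)|}\Big).$$

The set where $j-1\le\Omega|v'|<j$ has measure at most $R(j/\Omega)\le j\kappa/\Omega$. Therefore

$$\|T_\Omega f\|^2_{L^2(J_1)}\le C\Omega^2e^{-2BL}+C\sum_{j\ge1}j\kappa\,e^{-cB\kappa\sqrt j}.$$

Since $\kappa\ge c$, the sum tends to zero as $B\to\infty$, uniformly in $\Omega$. We choose first $B$, then $A$, and then $\Omega$ large. ∎

*Proof of Theorem 1, Part 1.* Let $\|f\|=1$ and $\|f'\|\le\epsilon\Omega$, where $0<\epsilon<1$. Then $\|f\|_\infty^2\le\epsilon\Omega$, and Lemmas 6 and 7 give

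$$c\le\|(\mathrm{Id}+V)f\|\le\|T_\Omega f\|+C(\sqrt\epsilon+\Omega^{-1}).$$

Fix $\epsilon$ small. For large $\Omega$ we get $\|T_\Omega f\|\ge c/2$, and Lemma 8 with $\eta=c/4$ forces $\|Kf\|>e^{-AL(\Omega)}$.

Thus every $f\in H^1_J$ of norm one satisfies $\|f'\|>\epsilon\Omega$ or $\|Kf\|>e^{-AL(\Omega)}$. Replacing $\Omega$ by $\Omega/\epsilon$ and using (2.2) proves (3.1). ∎

**5.3. Least favorable perturbations.** The heat polynomials $P_j$ (see Widder [17]) are defined by

$$e^{\lambda x+\lambda^2t/2}=\sum_{j\ge0}P_j(x,t)\,\lambda^j/j!\,.$$

They solve $\partial_tw=\frac12\partial_x^2w$ and satisfy $P_j(\zeta x,\zeta^2t)=\zeta^jP_j(x,t)$. We call $\int h(z)P_j(z,u(z))\,dz$ the $j$-th *heat moment* of $h$. The zeroth heat moment is $\int h$.

**Lemma 9.** *Let $N\ge1$.*

1. *For every interval $I'\subset J$ there is an $h\in C_c^\infty(I')$ whose first $N$ heat moments vanish, with $\|h\|=1$ and $\|h\|_{H^s}\le C(N/|I'|)^s$.*
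2. *If the first $N$ heat moments of $h\in L^2(J)$ vanish, then $\|Kh\|\le Ce^{-cN}\|h\|$.*

*Proof.* For Part 1, place $N+1$ disjoint copies of a fixed bump function, scaled to width $|I'|/(N+1)$, in $I'$. Some nontrivial combination meets the $N$ linear conditions. The norm bound follows by scaling for integer $s$ and by interpolation otherwise.

For Part 2, the function $F$ associated with $h$ has a zero of order at least $N$ at the origin. By (5.1), $|F|\le Ce^N\|h\|$ on a circle of radius $c\sqrt N$. Schwarz's lemma gives $|F|\le Ce^{-N}\|h\|$ for $|\xi|\le ce^{-2}\sqrt N$. On the rest of the real axis $|F|\le C\|h\|$. The claim follows from (5.1) and Plancherel's theorem. ∎

*Proof of Theorem 1, Part 2.* Let $N=\lceil C_2L(\Omega)\rceil$ with $C_2$ large. By Lemma 9, it suffices to find an $h$ with $\|h\|=1$ and $\|h\|_{H^s}\le C\Omega^s$ whose first $N$ heat moments vanish. In cases (a) and (b) we have $N\asymp\Omega$, and Part 1 of that lemma applies on any fixed interval $I$.

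In case (c), choose $t_0>0$ so that $I:=\{u\le t_0\}$ lies in the interior of $J$ and $v$ is convex on $I$. Since $v''(0)=0$, we have $R(p)\ge c\sqrt p$ for small $p$, and so $\kappa(\Omega)\to\infty$. Choose $p\ge1/\Omega$ such that $r:=R(p)$ satisfies $r/p\ge\kappa(\Omega)/2$.

Then $p\to0$ as $\Omega\to\infty$. Thus $I':=\{|v'|\le p\}$ is a subinterval of $I$ of length $r$, on which $|z|\le r$ and $0\le u(z)\le rp$. With $D:=\Omega r$ we have

$$D\ge c\sqrt\Omega,\qquad N\le CD^3,\qquad N\sqrt{rp}\le CD,\qquad r/p\le D. \tag{5.14}$$

*Step 1: growth of heat polynomials.* Let $w=\sum_{j<N}c_jP_j$ have real coefficients. Put $W(z):=w(z,u(z))$, and suppose that $\max_I|W|=1$. The maximum principle for the heat equation gives $|w|\le1$ on the convex body

$$Q:=\{(x,t):x\in I,\ u(x)\le t\le t_0\}.$$

By Markov's inequality for convex bodies [18], a polynomial of total degree at most $N$ that is bounded by one on $Q$ satisfies

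$$|\nabla w|\le CN^2\qquad\text{on }Q. \tag{5.15}$$

So $q_0:=w(0,\cdot)$ and $q_1:=\partial_xw(0,\cdot)$ are polynomials of degree at most $N$, bounded by $CN^2$ on $[0,t_0]$. The Green function of $\mathbb C\setminus[0,t_0]$ with pole at infinity is at most $C\sqrt{|t|}$. The Bernstein–Walsh inequality [13] therefore gives $|q_i(t)|\le CN^2e^{CN\sqrt{|t|}}$ for $t\in\mathbb C$.

Cauchy's estimate on circles of radius $rp$, together with (5.14), now yields

$$|q_i^{(j)}(t)|\le CN^2e^{CD}\,j!\,(rp)^{-j},\qquad|t|\le4rp .$$

The heat equation determines $w$ from $q_0$ and $q_1$:

$$w(x,t)=\sum_{j\ge0}2^j\Big(q_0^{(j)}(t)\frac{x^{2j}}{(2j)!}+q_1^{(j)}(t)\frac{x^{2j+1}}{(2j+1)!}\Big).$$

Since $j!/(2j)!\le1/j!$, for complex $|x|\le2r$ and $|t|\le4rp$ we obtain

$$|w(x,t)|\le CN^2e^{CD+8r/p}\le e^{C_3D}. \tag{5.16}$$

*Step 2: matching few moments.* For $z\in I'$, (5.16) bounds

$$w(\zeta z,\zeta^2u(z))=\sum_jc_j\zeta^jP_j(z,u(z))$$

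on the circle $|\zeta|=2$. Hence $|c_jP_j(z,u(z))|\le2^{-j}e^{C_3D}$. If $N_0=\lceil C_4D\rceil$ with $C_4$ large, the terms of $W$ with $j\ge N_0$ have sum at most $e^{-D}$ on $I'$.

By Lemma 9 there is an $h_0$ supported in $I'$ whose first $N_0$ heat moments vanish, with $\|h_0\|=1$ and $\|h_0\|_{H^s}\le C(N_0/r)^s\le C\Omega^s$. Dropping the normalization of $W$, we have for every $w=\sum_{j<N}c_jP_j$

$$\Big|\int h_0W\Big|\le Ce^{-D}\max_I|W|. \tag{5.17}$$

*Step 3: correcting the other moments.* By (5.15), $|W|\ge\frac12\max_I|W|$ on a subinterval of $I$ of length $cN^{-2}$. Testing against a bump function on that subinterval shows that $\max_I|W|\le CN^{2s+1}\|W\|_*$, where $\|\cdot\|_*$ is the norm dual to that of $H^s_I$.

By (5.17), the functional $W\mapsto\int h_0W$ has norm at most $CN^{2s+1}e^{-D}$ with respect to $\|\cdot\|_*$. The Hahn–Banach theorem and reflexivity give an $h_1\in H^s_I$ with the same first $N$ heat moments as $h_0$ and

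$$\|h_1\|_{H^s}\le CN^{2s+1}e^{-D}.$$

This tends to zero by (5.14). The function $h=(h_0-h_1)/\|h_0-h_1\|$ has the required properties. ∎

*Proof of Theorem 2. Upper bound.* By (2.4), the integrated variance of $\hat f_\alpha$ is at most $C/(n\alpha^2)\le Cn^{2\gamma-1}$. The bias $b=(\mathrm{Id}-K^*K\Phi_\alpha(K^*K))f$ satisfies

$$\|b\|_{H^s}\le CM,\qquad\|Kb\|=\|(K^*K)^{1/2}b\|_{H^s}\le CM\alpha^\nu .$$

Plancherel's theorem gives $\Omega^{-1}\|b'\|\le\frac12\|b\|+C\Omega^{-s}\|b\|_{H^s}$. Thus (3.1) implies

$$\|b\|\le CM\big(e^{C_1L(\Omega)}n^{-\gamma\nu}+\Omega^{-s}\big).$$

Choose $\Omega$ with $C_1L(\Omega)=\frac12\gamma\nu\log n$. By (2.2), $\Omega\asymp\Omega_n\le C\log n$. Hence the MISE is $O(\Omega_n^{-2s})$.

*Lower bound.* Fix a smooth density $f_0$ supported in $J$ and positive on $I$, and let $M>\|f_0\|_{H^s}$. Choose $\Omega\asymp\Omega_n$ with $L(\Omega)=4\log n$, and take $h$ from (3.2).

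For small $c>0$, the function $f_1=f_0+c\Omega^{-s}h$ belongs to $\mathcal F_{s,M}$, because $\int h=0$ and $\|h\|_\infty\le C\|h\|_{H^s}\le C\Omega^s$. By (2.1), the total variation distance between the laws of the sample under $f_0$ and $f_1$ is at most

$$n\|K(f_1-f_0)\|_{L^1}\le Cn\,e^{-L(\Omega)/2}=C/n .$$

Since $\|f_1-f_0\|=c\Omega^{-s}$, Le Cam's two-point argument bounds the minimax MISE below by a constant multiple of $\Omega_n^{-2s}$. ∎
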